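# Saddle points of a class of augmented Lagrangian functions and the complexity of non-convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

In this article, we study what a global saddle point of an augmented Lagrangian implies for solving a non-convex problem with quadratic objective and constraints. We assume that the saddle inequality holds with quadratic growth on a ball whose concentric half-size ball contains a global solution. The complexity is then governed by a number κ, the total curvature added by the penalty terms divided by the growth constant. We first show that, if the global solution is unique and strict complementarity holds with a constant ν, a sum-of-squares relaxation is exact at every order from 115νκ² on, whatever the numbers of variables and constraints. Then, for an arbitrary solution set and given bounds on the constants, we locate a global solution to relative accuracy ε by solving $2^{O(\kappa)}n^2\log(1/\varepsilon)$ semidefinite programs of polynomial size. Finally, we prove that the order must be at least linear in κ in the worst case and that, under the randomized gap exponential time hypothesis, the running time cannot be subexponential in κ.

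**Keywords:** non-convex quadratic optimization; augmented Lagrangian functions; saddle point; sum of squares; complexity

**AMS Subject Classifications:** 90C26; 90C22; 90C46; 90C60

## 1. Introduction

Our subject is the problem

$$(P)\qquad \min\{f(x): x\in R^n,\ g_i(x)\le 0,\ i=1,\dots,m\},$$

where $f$ and the $g_i$ are polynomials of degree at most two. None of them is assumed convex, and the feasible set may be unbounded. The classical Lagrangian is

$$L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_ig_i(x),\qquad\lambda\ge0,$$

and a global saddle point is a pair $(x^*,\lambda^*)$ with $\lambda^*\ge0$ and

$$L(x^*,\lambda)\le L(x^*,\lambda^*)\le L(x,\lambda^*)\qquad\forall x\in R^n,\ \lambda\ge0. \tag{1.1}$$

For quadratic data the Lagrangian dual is a semidefinite program [26]. A saddle point therefore makes the optimal value efficiently computable and gives a certificate of global optimality that can be checked. For a non-convex problem, however, (1.1) often has no solution.

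Augmented Lagrangians restore the saddle point. Rockafellar [24] treated the quadratic augmentation, Li [17] the $p$-th power Lagrangian, and Sun, Li and McKinnon [27] four further classes. Liu and Yang [18] placed these functions in one class. They obtained global saddle points from second-order conditions with a common multiplier, without compactness of the underlying set or uniqueness of the solution. Dolgopolik [11] later gave a general reduction of global saddle points to local ones.

These theorems do not restore the computational content of (1.1). Its second inequality becomes a non-convex global minimization problem, which global multiplier methods pass to a branch-and-bound solver [7]. Existence alone cannot help, since hard problems also have augmented saddle points. The question is whether the amount of augmentation needed controls the difficulty of (P).

The known positive results on (P) use other parameters. Polynomial algorithms exist for a fixed number of constraints, one of them an ellipsoid [6], and approximation algorithms exist for linear constraints and a fixed number of negative eigenvalues [30]. Nie [21] proved that Lasserre's hierarchy [15] is exact at some finite order under the standard optimality conditions and an Archimedean condition. Quantitative bounds on that order for general polynomial data appeared recently in [23], and sharp convergence rates in [29]. Cartis and Zhu [8] obtained exactness for strongly regularized objectives and for small balls. We know of no earlier bound on the exact order, or on the cost of solving (P), in terms of an augmented saddle point.

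In this article, we give such bounds for the class of Liu and Yang. We assume that the saddle inequality holds with quadratic growth $\mu$ on a ball of radius $R$, and that some solution has norm at most $R/2$. The proof of [18, Theorem 3.2] convexifies the Lagrangian by adding a matrix of the form $\sum_i\gamma_i\nabla g_i\nabla g_i^T$. Our parameter $\kappa$ is the largest trace of such a matrix on the ball, divided by $\mu$. The results are as follows.

- If the solution is unique and strict complementarity holds with constant $\nu$, the sum-of-squares relaxation on the ball is exact at every order $k\ge115\nu\kappa^2$ (Theorem 3.1). For equality constraints one can take $\nu=1$.
- For any solution set, given bounds on the constants, a deterministic algorithm finds a point within $\varepsilon$ of that set by solving $2^{O(\kappa)}n^2\log(R/\varepsilon)$ semidefinite programs (Theorem 4.1). It does not need the multiplier or the augmented Lagrangian itself.
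- An order linear in $\kappa$ can be necessary. Under the randomized gap exponential time hypothesis, so is time exponential in $\kappa$ (Theorem 5.1).

Neither $n$ nor $m$ enters the order or the exponent, although $\kappa$ and $\nu$ may grow with them in a given family of problems.

Section 2 defines $\kappa$ and derives the inequality on which both upper bounds rest. Exactness is proved in Section 3, and the algorithm is given in Section 4. Section 5 contains the lower bounds and an example.

## 2. Augmented Lagrangian and moment pairs

We first fix some notation. The optimal value of (P) is $\mathrm{val}(P)$ and its solution set is $G^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $s_+=\max\{s,0\}$. The quadratic part of $g_i$ is $x^TA_ix$, with $A_i$ symmetric. We fix $R>0$ and put

$$B=\{x:\|x\|\le R\},\qquad \bar g_i=\max_{x\in B}|g_i(x)|.$$

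The augmented Lagrangians of [18] have the form

$$L(x,\lambda,c)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,c).$$

For fixed $\lambda^*\ge0$ and $c>0$, we need only two properties of $P$, both on the interval $|s|\le\bar g_i$:

(B1) $P(s,\lambda_i^*,c)$ is non-decreasing in $s$.

(B2) $P(s,\lambda_i^*,c)\le\lambda_i^*s+\frac12\gamma_is^2$ for some constant $\gamma_i\ge0$.

By Taylor's formula, they hold for every real-valued continuous $P$ satisfying conditions (A2), (A4) and (A5) of [18].

*Example 2.1* For Rockafellar's function $P(s,t,c)=((cs+t)_+^2-t^2)/(2c)$, one can take $\gamma_i=c$.

*Example 2.2* For the exponential function $P(s,t,c)=(t/c)(e^{cs}-1)$, one can take $\gamma_i=\lambda_i^*ce^{c\bar g_i}$.

*Example 2.3* For the power function $P(s,t,c)=(t/c)\left((s+b)^c/b^{c-1}-b\right)$ with $c\ge2$ and $b>\max_i\bar g_i$, one can take $\gamma_i=\lambda_i^*(c-1)b^{-1}(1+\bar g_i/b)^{c-2}$.

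We work under the following assumptions.

**Assumption 1** $G^*$ contains a point of norm at most $R/2$.

**Assumption 2** There are $\lambda^*\ge0$, $\gamma\ge0$ and $\mu>0$ such that, for all $x\in B$ and all $v\in R^m$ with $v_i\ge g_i(x)$,

$$f(x)+\sum_{i=1}^m\Big(\lambda_i^*v_i+\frac{\gamma_i}2v_i^2\Big)\ge \mathrm{val}(P)+\mu\,\mathrm{dist}(x,G^*)^2. \tag{2.1}$$

Assumption 2 is the saddle inequality with quadratic growth, written so that $P$ no longer appears.

**Lemma 2.1** *Assumption 2 holds in each of the following cases.*

(i) *$P$ satisfies* (B1) *and* (B2), *and $L(x,\lambda^*,c)\ge\mathrm{val}(P)+\mu\,\mathrm{dist}(x,G^*)^2$ on $B$. The constants $\lambda^*,\gamma,\mu$ are then unchanged.*

(ii) *Every point of $G^*\cap B$ satisfies the Karush–Kuhn–Tucker conditions, strict complementarity and the second-order sufficient condition with the same multiplier $\lambda^*$.*

*Proof* (i) Put $v_i'=\min\{v_i,\bar g_i\}\ge g_i(x)$. Then

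$$P(g_i(x),\lambda_i^*,c)\le P(v_i',\lambda_i^*,c)\le\lambda_i^*v_i'+\frac{\gamma_i}2v_i'^2\le\lambda_i^*v_i+\frac{\gamma_i}2v_i^2 .$$

(ii) We follow the argument of [18, Section 3]. Let $L_c(x)$ be the minimum over $v$ of the left side of (2.1), with all $\gamma_i=c$. It is continuous in $x$ and non-decreasing in $c$. As $c\to+\infty$, it tends to $f(x)$ at feasible points and to $+\infty$ elsewhere.

Near $x^*\in G^*\cap B$ we have $L_c=f+\sum(\lambda_i^*g_i+cg_i^2/2)$, summed over the active indices. Its gradient at $x^*$ vanishes, and its Hessian is positive definite for large $c$ by [18, Lemma 3.1]. At every other point of $B$, $L_c>\mathrm{val}(P)$ for large $c$. So each point of $B$ has a neighbourhood on which (2.1) holds for all large $c$ and all small $\mu$. Finitely many of these neighbourhoods cover $B$. ∎

We now define

$$\Lambda=\max_{x\in B}\sum_{i=1}^m\gamma_i\|\nabla g_i(x)\|^2,\qquad \kappa=\max\{1,\Lambda/\mu\},$$

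and let $M$ be any number with $M\ge\sum_i(\lambda_i^*+\gamma_i\bar g_i/2)$. The number $\kappa$ does not change when $x$ is rescaled. The classical Lagrangian corresponds to $\Lambda=0$. In Examples 2.2 and 2.3 the sum is weighted by the multipliers, so many constraints need not make it large.

Since $\nabla g_i(x)-\nabla g_i(-x)=4A_ix$, we have $\sum_i\gamma_i\|4A_ix\|^2\le4\Lambda$ on $B$. Hence

$$\sigma^2:=\Big\|\sum_i\gamma_iA_i^2\Big\|\le\frac{\Lambda}{4R^2}. \tag{2.2}$$

A norm of this kind also governs the solvability criterion of Barvinok and Rudelson [5].

Let $B'\subseteq B$ be a ball with centre $o$ and radius $r$. A *moment pair on $B'$* is a pair $\omega=(a,C)$, with $a\in R^n$ and $C$ positive semidefinite, such that

$$\|a-o\|^2+\mathrm{tr}\,C\le r^2 .$$

For a quadratic function $q$ with quadratic part $x^TAx$, put $q[\omega]=q(a)+\mathrm{tr}(AC)$. This is the mean of $q$ under any distribution with mean $a$ and covariance $C$. Finally, let

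$$\Psi(\omega)=f[\omega]+M\max_i\,(g_i[\omega])_+ .$$

The next theorem shows that the cost of replacing points by moment pairs depends only on the largest eigenvalue of $C$. Rounding by random signs in an eigenbasis is familiar from [20].

**Theorem 2.1** *Suppose Assumptions 1 and 2 hold, and let $\omega=(a,C)$ be a moment pair on $B'\subseteq B$. From a spectral decomposition of $C$ one can construct a random vector $y$ with mean $a$ and covariance $C$, taking $O(n^2)$ values, all in $B'$, such that*

$$\mu\,\mathbb E\,\mathrm{dist}(y,G^*)^2\le\Psi(\omega)-\mathrm{val}(P)+2\Lambda\|C\|. \tag{2.3}$$

*Proof* We first construct $y$ so that

$$\sum_i\gamma_i\,\mathrm{Var}\,g_i(y)\le4\Lambda\|C\|. \tag{2.4}$$

If $C=0$, take $y=a$. Otherwise write $C=\sum_j\tau_je_je_j^T$ with orthonormal $e_j$, and let $\tau=\mathrm{tr}\,C$. Let $\xi_1,\dots,\xi_n$ be four-wise independent uniform signs. They exist on an explicit sample space of size $O(n^2)$ [1]. Put

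$$u=\sum_j\xi_j\sqrt{\tau_j}\,e_j,\qquad\beta=-\frac{2(a-o)^Tu}{\tau}.$$

Then $\|u\|^2=\tau$ and $\mathbb E\,uu^T=C$.

The equation $t^2=\beta t+1$ has one root of each sign. Given $u$, let $t$ take these two values with the probabilities that give $\mathbb E(t\mid u)=0$. Then $\mathbb E(t^2\mid u)=1$. So $y=a+tu$ has mean $a$ and covariance $C$, and

$$\|y-o\|^2=\|a-o\|^2+\tau(t^2-\beta t)=\|a-o\|^2+\tau\le r^2 .$$

Substituting $t^2=\beta t+1$ gives

$$g_i(y)=g_i(a)+u^TA_iu+t\left(\nabla g_i(a)^Tu+\beta\,u^TA_iu\right).$$

The last term has conditional mean zero, so

$$\mathrm{Var}\,g_i(y)\le\mathrm{Var}(u^TA_iu)+2\,\mathbb E(\nabla g_i(a)^Tu)^2+2\,\mathbb E\,\beta^2(u^TA_iu)^2 .$$

We multiply by $\gamma_i$ and sum each term over $i$. By four-wise independence,

$$\mathrm{Var}(u^TA_iu)=2\sum_{j\ne l}\tau_j\tau_l(e_j^TA_ie_l)^2\le2\|C\|\,\mathrm{tr}(A_i^2C).$$

The first sum is thus at most $2\|C\|\sigma^2\tau$. The second is at most $2\|C\|\Lambda$. For the third, use

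$$\sum_i\gamma_i(u^TA_iu)^2\le\tau\sum_i\gamma_i\|A_iu\|^2\le\sigma^2\tau^2,$$

which bounds it by $8\sigma^2\|C\|\|a-o\|^2$. The total is at most $\|C\|(2\Lambda+8\sigma^2r^2)$, and (2.2) gives (2.4).

Now put $p_i=(g_i[\omega])_+\le\bar g_i$ and $v_i=g_i(y)-g_i[\omega]+p_i\ge g_i(y)$. Then $\mathbb Ev_i=p_i$ and $\mathbb Ev_i^2=p_i^2+\mathrm{Var}\,g_i(y)$. Taking expectations in (2.1) at $(y,v)$ yields

$$\mathrm{val}(P)+\mu\,\mathbb E\,\mathrm{dist}(y,G^*)^2\le f[\omega]+\sum_i\Big(\lambda_i^*+\frac{\gamma_ip_i}2\Big)p_i+2\Lambda\|C\|.$$

This implies (2.3). ∎

## 3. Exactness of semidefinite relaxations

Let $\Sigma_k$ be the cone of polynomials $s+(R^2-\|x\|^2)s'$, where $s$ and $s'$ are sums of squares of degrees at most $2k$ and $2k-2$. In particular, $\Sigma_0$ consists of the non-negative constants. Put

$$Q_k=\Big\{s_0-\sum_{i=1}^ms_ig_i:\ s_0\in\Sigma_k,\ s_1,\dots,s_m\in\Sigma_{k-1}\Big\}.$$

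Then $\Sigma_p\Sigma_k\subseteq\Sigma_{p+k}$ and $\Sigma_pQ_k\subseteq Q_{p+k}$. The relaxation of order $k$ is the semidefinite program

$$(D_k)\qquad\sup\{t: f-t\in Q_k\}.$$

Under Assumption 1, $\mathrm{val}(D_k)\le\mathrm{val}(P)$. If the ball is written as $x_0^2+\|x\|^2=R^2$ with a slack variable $x_0$, the elements of $\Sigma_k$ become sums of squares. Exactness of $(D_k)$ therefore implies exactness of Lasserre's relaxation of order $k$ for that formulation.

In this section $G^*=\{x^*\}$, $I=\{i:g_i(x^*)=0\}$ and $\rho(x)=\|x-x^*\|^2$. We use the following condition.

**Strict complementarity with constant $\nu\ge1$:**

$$\gamma_i\,R\max_{x\in B}\|\nabla g_i(x)\|\le\nu\lambda_i^*\qquad\forall i\in I. \tag{3.1}$$

Such a $\nu$ exists whenever the active multipliers are positive, and it always exists in Examples 2.2 and 2.3. An equation $h=0$, written as $\pm h\le0$, places no restriction on $\nu$. Indeed, its two components of $v$ have a non-negative sum, so both multipliers in (2.1) can be raised by the same arbitrary amount.

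We shall combine a global certificate that has a small error with a local certificate that has none. This is the pattern of the local-global principle of Scheiderer and Marshall used in [21]. In the lemmas and proofs of this section we rescale $x$ so that $R=1$, which changes neither $\kappa$ nor $\nu$.

We need three standard facts.

(F1) If $w$ has degree at most $2p$ and is non-negative on $[-1,1]$, and $\|e\|=1$, then $w(e^Tx)\in\Sigma_p$.

(F2) If $w$ has degree at most $N$ and is non-negative on $[0,4]$, then $w(\rho)\in\Sigma_N$.

(F3) If a linear functional $\mathcal E$ on the polynomials of degree at most $2k$ is non-negative on $\Sigma_k$ and $\mathcal E1=0$, then $\mathcal E=0$.

The first two follow from the Markov–Lukács representation of polynomials that are non-negative on an interval, because $1-(e^Tx)^2$, $\rho$ and $4-\rho$ belong to $\Sigma_1$. For (F3), let $u,u'$ be monomials of degree at most $k$. Telescoping shows that $1-u^2\in\Sigma_k$. Hence $2\pm2uu'=(1-u^2)+(1-u'^2)+(u\pm u')^2\in\Sigma_k$, and so $|\mathcal E(uu')|\le\mathcal E1$.

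The first lemma is a discrete form of the Jackson kernel, which was applied to sums of squares in [16].

**Lemma 3.1** *For every integer $p\ge1$ there are finitely many numbers $t_j$ and polynomials $w_j$ of degree at most $2p$ such that, on $[-1,1]$,*

$$w_j\ge0,\qquad\sum_jw_j=1,\qquad\sum_jw_j(t)(t-t_j)^2\le3/p^2 .$$

*Proof* Let $J=2p+2$. Take $a_l$ proportional to $\sin((l+1)\pi/J)$, $0\le l\le2p$, with $\sum a_l^2=1$, and put $K(\varphi)=|\sum_la_le^{\mathrm il\varphi}|^2$. Over a period, $K$ has mean $1$, and $K(\varphi)\cos\varphi$ has mean $\sum a_la_{l+1}=\cos(\pi/J)$. Both functions have degree less than $J$, so these means equal their averages over any $J$ equally spaced points.

For $j=1,\dots,J$ put $\varphi_j=2\pi j/J$, $t_j=\cos\varphi_j$ and

$$w_j(\cos\theta)=\frac{K(\varphi_j-\theta)+K(\varphi_j+\theta)}{2J}.$$

The right side is even in $\theta$, so $w_j$ is a polynomial of degree at most $2p$. The first two properties follow at once. Since $(\cos\theta-\cos\varphi_j)^2\le2-2\cos(\varphi_j\pm\theta)$, the last sum is at most $2-2\cos(\pi/J)\le3/p^2$. ∎

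The global certificate comes from conditioning a positive functional until its covariance is small. This technique is due to Barak, Raghavendra and Steurer [4]. Continuous versions are developed in [3,13].

**Lemma 3.2** *Suppose Assumptions 1 and 2 hold, $G^*=\{x^*\}$ and $R=1$. Let $T=\lceil4\kappa\rceil$. Then, for every integer $p\ge1$,*

$$f-\mathrm{val}(P)-\frac\mu2\rho+\frac{7\kappa\mu}{p^2}\in Q_{Tp+1}. \tag{3.2}$$

*Proof* Call a linear functional $\mathcal E$ on the polynomials of degree at most $2k$ a *state of order $k$* if $\mathcal E1=1$ and $\mathcal E\ge0$ on $Q_k$. A state of order $k\ge1$ defines a moment pair $\omega$ on $B$ by

$$a=\mathcal Ex,\qquad C=\mathcal E(x-a)(x-a)^T.$$

It satisfies $q[\omega]=\mathcal Eq$ for every quadratic $q$, and in particular $g_i[\omega]\le0$. Since $\mathrm{dist}(\cdot,G^*)^2=\rho$ is quadratic, Theorem 2.1 gives

$$\mathcal Ef-\mathrm{val}(P)\ge\mu\,\mathcal E\rho-2\kappa\mu\|C\|. \tag{3.3}$$

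Suppose $k\ge p+1$, and let $e$ be a unit eigenvector of $C$ for the eigenvalue $\|C\|$. Put $\pi_j=\mathcal Ew_j(e^Tx)$. By (F1), these numbers are non-negative, and their sum is $1$. When $\pi_j>0$,

$$\mathcal E_jq=\mathcal E\big(w_j(e^Tx)\,q\big)/\pi_j$$

defines a state of order $k-p$. When $\pi_j=0$, the numerator vanishes identically by (F3), and we omit that index. Thus $\mathcal E=\sum\pi_j\mathcal E_j$ on quadratic functions.

Let $(a_j,C_j)$ be the moment pair of $\mathcal E_j$. Then

$$C-\sum_j\pi_jC_j=\sum_j\pi_j(a_j-a)(a_j-a)^T\succeq0 .$$

Also, by Lemma 3.1 and (F1),

$$\sum_j\pi_j\,e^TC_je\le\sum_j\pi_j\,\mathcal E_j(e^Tx-t_j)^2\le3/p^2 .$$

The trace of a positive semidefinite matrix is at least its quadratic form at $e$. Therefore

$$\mathrm{tr}\,C-\sum_j\pi_j\,\mathrm{tr}\,C_j\ge\|C\|-3/p^2. \tag{3.4}$$

Now start from a state $\mathcal E$ of order $Tp+1$. Split it in this way, split each resulting state along its own leading eigenvector, and continue for $T$ rounds. After $t$ rounds, $\mathcal E$ agrees on quadratic functions with a convex combination of states. Let $c_t$ be the corresponding average of the norms of their covariances. Summing (3.4) gives

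$$\sum_{t=0}^{T-1}\left(c_t-3/p^2\right)\le\mathrm{tr}\,C\le\mathcal E\rho .$$

So $c_t\le\mathcal E\rho/T+3/p^2$ for some $t$. Averaging (3.3) over the states of that round, and using $T\ge4\kappa$, we get

$$\mathcal Ef-\mathrm{val}(P)\ge\frac\mu2\mathcal E\rho-\frac{6\kappa\mu}{p^2}.$$

Hence every state of order $Tp+1$ is strictly positive on the polynomial in (3.2). If that polynomial were outside the convex cone $Q_{Tp+1}$, some non-zero functional would be non-negative on the cone and non-positive on the polynomial. By (F3) it could be normalized to a state, a contradiction. ∎

**Lemma 3.3** *Under the hypotheses of Lemma 3.2 and condition* (3.1),

$$f-\mathrm{val}(P)-\mu\rho+5\kappa\mu\nu^2\rho^2\in Q_3. \tag{3.5}$$

*Proof* For polynomials, write $q\succeq q'$ when $q-q'\in Q_3$. Put $z=x-x^*$. For $i\in I$ we have $g_i=l_i+q_i$, where $l_i=\nabla g_i(x^*)^Tz$ and $q_i=z^TA_iz$. All sums below run over $I$. Put

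$$H=f-\mathrm{val}(P)+\sum\lambda_i^*g_i,\qquad S=\sum\gamma_ig_i^2 .$$

The point $x^*$ is interior to $B$. Near it we may use (2.1) with $v_i=g_i(x)$ for $i\in I$ and $v_i=0$ otherwise. So $H+S/2-\mu\rho$ is non-negative near $x^*$ and vanishes at $x^*$. Its Taylor polynomial of degree two is then a positive semidefinite form in $z$, that is,

$$H+\tfrac12\sum\gamma_il_i^2\succeq\mu\rho. \tag{3.6}$$

Let $\theta_i=\gamma_i/\lambda_i^*$. If $\lambda_i^*=0$, put $\theta_i=0$. In that case (3.1) forces $\gamma_ig_i\equiv0$. Both $\|\nabla g_i(x^*)\|$ and $2\|A_i\|$ are at most $\max_B\|\nabla g_i\|$. So (3.1) gives, on all of $R^n$,

$$1+\theta_ig_i\ge1-\nu\sqrt\rho-\frac\nu2\rho\ge-\nu^2\rho .$$

The quadratic $1+\theta_ig_i+\nu^2\rho$ is therefore a sum of squares. Since $-\lambda_i^*(1+\theta_ig_i)^2g_i\in Q_3$, we obtain

$$f-\mathrm{val}(P)\succeq H+\sum\gamma_ig_i^2(2+\theta_ig_i)\succeq H+S-\nu^2\rho S. \tag{3.7}$$

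By Lagrange's identity, $\rho\|A_iz\|^2-q_i^2$ is a sum of squares. With (2.2), it follows that $\frac\Lambda4\rho^2-\sum\gamma_iq_i^2$ is a sum of squares. So is $\Lambda\rho-\sum\gamma_il_i^2$. We combine these facts with the identities

$$g_i^2-\tfrac12l_i^2+q_i^2=\tfrac12(l_i+2q_i)^2,\qquad2l_i^2+2q_i^2-g_i^2=(l_i-q_i)^2$$

and with $4-\rho\in\Sigma_1$. The result is

$$S\succeq\tfrac12\sum\gamma_il_i^2-\tfrac\Lambda4\rho^2,\qquad\rho S\preceq2\Lambda\rho^2+\tfrac\Lambda2\rho^3\preceq4\Lambda\rho^2 .$$

Inserting these bounds and (3.6) in (3.7) gives $f-\mathrm{val}(P)\succeq\mu\rho-(\frac14+4\nu^2)\Lambda\rho^2$. As $\Lambda\le\kappa\mu$ and $\nu\ge1$, (3.5) follows. ∎

**Theorem 3.1** *Suppose Assumptions 1 and 2 hold, $G^*=\{x^*\}$, and* (3.1) *is satisfied. Then, for every $k\ge115\nu\kappa^2$,*

$$f-\mathrm{val}(P)-\frac\mu{10}\|x-x^*\|^2\in Q_k. \tag{3.8}$$

*In particular, $\mathrm{val}(D_k)=\mathrm{val}(P)$, and the supremum in $(D_k)$ is attained.*

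*Proof* Take $R=1$, $N=\lceil9\nu\sqrt\kappa\,\rceil$ and $p=\lceil2N\sqrt\kappa\,\rceil$. Define a polynomial $F$ of degree $N-1$ by

$$F(4\sin^2\theta)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2=\frac1{N^2}\sum_{j,l=1}^N\cos\big(2(j-l)\theta\big).$$

For $0\le s\le4$ we have

$$0\le F(s)\le1,\qquad sF(s)\le\frac4{N^2},\qquad1-F(s)\le\frac{N^2s}{12}.$$

The last bound holds because $1-\cos2j\theta\le2j^2\sin^2\theta$ and the average of $(j-l)^2$ is $(N^2-1)/6$.

By (F2), $F(\rho)$ and $1-F(\rho)$ belong to $\Sigma_{N-1}$. Multiply (3.5) by the first and (3.2) by the second, and add. This gives $f-\mathrm{val}(P)-w(\rho)\in Q_{Tp+N}$, where

$$w(s)=F(s)\left(\mu s-5\kappa\mu\nu^2s^2\right)+(1-F(s))\Big(\frac{\mu s}2-\frac{7\kappa\mu}{p^2}\Big).$$

On $[0,4]$,

$$w(s)\ge\mu s\Big(\frac12-\frac{20\kappa\nu^2}{N^2}-\frac{7\kappa N^2}{12p^2}\Big)\ge\mu s\Big(\frac12-\frac{20}{81}-\frac7{48}\Big)\ge\frac{\mu s}{10}.$$

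By (F2) again, $w(\rho)-\mu\rho/10\in\Sigma_{N+1}$. Thus (3.8) holds for $k\ge Tp+N$. Finally, $T\le5\kappa$, $N\le10\nu\sqrt\kappa$ and $p\le21\nu\kappa$, so $Tp+N\le115\nu\kappa^2$. ∎

The relaxation also yields the solution. By (3.8), every state of order $k$ that minimizes $\mathcal Ef$ has $\mathcal E\rho=0$, and hence $\mathcal Ex=x^*$.

## 4. Computation of global solutions

The program $(D_k)$ has matrices of order $n^{O(k)}$. We now give a method whose dependence on $n$ is a fixed polynomial. It requires neither uniqueness nor (3.1), and $G^*$ may be a continuum. We count semidefinite programs and real operations, including square roots, exponentials and spectral decompositions. Bit lengths are not tracked.

For a ball $B'\subseteq B$, a point $z\in B'$ and $\delta>0$, consider

$$\min\left\{\Psi(\omega):\ \omega=(a,C)\text{ a moment pair on }B',\ \ C+(a-z)(a-z)^T\preceq\delta^2I_n\right\}. \tag{4.1}$$

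In the variables $a$ and $C+aa^T$, this is a semidefinite program with two matrix inequalities of order at most $n+1$ and $m+2$ linear inequalities. Its feasible points satisfy $\|C\|\le\delta^2$.

The pair $(z,0)$ satisfies the last constraint strictly, so that constraint has a Lagrange multiplier. Solving (4.1) with duality gap at most $\eta$ gives a feasible $\omega_z$ and a matrix $W_z\succeq0$ such that

$$\Psi(\omega_z)-\eta\le\Psi(\omega)+\mathrm{tr}\,W_z\left(C+(a-z)(a-z)^T-\delta^2I_n\right) \tag{4.2}$$

for every moment pair $\omega$ on $B'$.

We search for a good $z$ by moving along the eigenvectors of $W_z$. Branching on eigenvectors is used in [2], and a search cost that is exponential in an inverse margin rather than in the dimension occurs in [14]. The thinning step below is Maurey's greedy approximation, in the form known as kernel herding [9].

**Lemma 4.1** *Let $B'$ have radius $r$, and let $\theta=r^2/\delta^2\ge1$. By solving $O(\theta e^{2\theta})$ programs* (4.1) *with gap $\eta$, and with $2^{O(\theta)}\mathrm{poly}(n,m)$ further operations, one can find a moment pair $\omega=(a,C)$ on $B'$ such that*

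$$\|C\|\le\delta^2,\qquad\Psi(\omega)\le\min_{x\in B'}\Psi(x,0)+\eta .$$

*Proof* The Gaussian kernel $K(z,x)=\exp(-\|z-x\|^2/\delta^2)$ is positive definite. So $K(z,x)=\langle\phi(z),\phi(x)\rangle$ for some unit vectors $\phi(z)$ in a Hilbert space. Let $N=\lceil64e^{2\theta}\rceil$. We keep a list of $N$ points of $B'$, at first all equal to the centre, and perform the following two steps $\lceil5\theta\rceil$ times.

*Branching.* Solve (4.1) for each $z$ in the list. If some $W_z=0$, stop. Otherwise write $W_z/\mathrm{tr}\,W_z=\sum_jw_je_je_j^T$ with orthonormal $e_j$. Replace $z$ by the projections onto $B'$ of the points $z\pm\delta e_j$, each with weight $w_j/(2N)$. The weights sum to $1$. Let $\bar\phi$ be the weighted mean of $\phi$ over the new points.

*Thinning.* Choose $z_1,\dots,z_N$ successively among the new points, with repetition allowed, so that $z_l$ minimizes $\|\sum_{j\le l}(\phi(z_j)-\bar\phi)\|^2$. This needs only values of $K$. A random choice according to the weights would increase the squared norm by $1-\|\bar\phi\|^2\le1$ on average. Hence

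$$\Big\|\frac1N\sum_l\phi(z_l)-\bar\phi\Big\|\le N^{-1/2}\le e^{-\theta}/8. \tag{4.3}$$

The points $z_l$ form the next list.

We return the computed $\omega_z$ with the least value of $\Psi$. Let $\bar x$ minimize $\Psi(x,0)$ on $B'$, and suppose that $\Psi(\omega_z)>\Psi(\bar x,0)+\eta$ for every $z$ that was used. Then (4.2) at $(\bar x,0)$ gives

$$(\bar x-z)^TW_z(\bar x-z)>\delta^2\,\mathrm{tr}\,W_z .$$

In particular, no $W_z$ vanishes. The function $s\mapsto\cosh\sqrt s$ is convex and increasing, so

$$\sum_{j,\pm}\frac{w_j}2K(z\pm\delta e_j,\bar x)=\frac{K(z,\bar x)}e\sum_jw_j\cosh\frac{2e_j^T(\bar x-z)}\delta\ge\frac{\cosh2}eK(z,\bar x).$$

Here $(\cosh2)/e>11/8$. Projection onto $B'$ does not decrease $K(\cdot,\bar x)$.

Let $\Phi_t$ be the average of $K(\cdot,\bar x)$ over the list after $t$ rounds. Then $\Phi_0\ge e^{-\theta}$ and, by (4.3),

$$\Phi_{t+1}\ge\tfrac{11}8\Phi_t-\tfrac18e^{-\theta}.$$

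Induction gives $\Phi_t\ge(5/4)^te^{-\theta}$. For $t=\lceil5\theta\rceil$ this exceeds $1$, although $K\le1$. This contradiction proves the lemma. ∎

**Theorem 4.1** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon\le R/2$. Given the data of* (P), *the numbers $R$ and $M$, an upper bound $\bar\kappa\ge\kappa$ and a lower bound $\mu_0\in(0,\mu]$, a deterministic algorithm finds a point $x$ with $\mathrm{dist}(x,G^*)\le\varepsilon$. It solves*

$$2^{O(\bar\kappa)}\,n^2\log(R/\varepsilon)$$

*programs* (4.1) *with gap $\eta=\mu_0\varepsilon^2/72$, and uses $2^{O(\bar\kappa)}\mathrm{poly}(n,m)\log(R/\varepsilon)$ further operations.*

*Proof* Put $r_j=2^{-j-1}R$, and let $J$ be the first index with $3r_J/2\le\varepsilon$. For $j\le J$ we have $r_j>\varepsilon/3$, and therefore $\eta\le\mu r_j^2/8$. We construct sets $Y_j$ of $O(n^2)$ points with two properties:

(a) every point of $Y_j$ has norm at most $R-2r_j$;

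(b) some point of $Y_j$ is within distance $r_j$ of $G^*$.

By Assumption 1, we can take $Y_0=\{0\}$.

Given $Y_j$ with $j\le J$, apply Lemma 4.1 with $\delta^2=r_j^2/(16\bar\kappa)$ to each ball of radius $r_j$ centred at a point of $Y_j$. By (a), these balls lie in $B$. Select the returned pair $\omega$ with the least value of $\Psi$, and call its ball $B_j$.

By (b), one of the balls contains a solution $x^*$, and $\Psi(x^*,0)=\mathrm{val}(P)$. Hence $\Psi(\omega)\le\mathrm{val}(P)+\eta$. Theorem 2.1 gives a random vector $y\in B_j$ with

$$\mathbb E\,\mathrm{dist}(y,G^*)^2\le\frac\eta\mu+2\kappa\delta^2\le\frac{r_j^2}4=r_{j+1}^2 .$$

Let $Y_{j+1}$ be the set of values of $y$. It satisfies (b). It satisfies (a) because the points of $B_j$ have norm at most $R-r_j=R-2r_{j+1}$.

The centre of $B_J$ is within $r_J+r_{J+1}\le\varepsilon$ of $G^*$, and we return it. There are $O(\log(R/\varepsilon))$ stages, and each uses Lemma 4.1 $O(n^2)$ times with $\theta=16\bar\kappa$. ∎

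The numbers $M$ and $\mu_0$ affect only a coefficient and the tolerance of the semidefinite programs. When $\bar\kappa=O(\log n)$, the number of programs is polynomial in $n$ and $\log(R/\varepsilon)$.

## 5. Lower bounds

Both lower bounds use the problem

$$\min\{q(x):\ \pm(x_i^2-1)\le0,\ i=1,\dots,n\},\qquad q(x)=x^TAx+b^Tx+b_0, \tag{5.1}$$

with $A$ symmetric.

**Lemma 5.1** *Suppose $\sum_j|A_{ij}|+|b_i|\le D$ for all $i$. Suppose also that, for some $s\in\{\pm1\}^n$ and $\theta>0$,*

$$q(p)-q(s)\ge\tfrac\theta2\|p-s\|^2\qquad\forall p\in\{\pm1\}^n. \tag{5.2}$$

*Then* (5.1) *satisfies the hypotheses of Theorem 3.1 with $R=2\lceil\sqrt n\rceil$, $\mu=\theta/8$, $\nu=1$, $\kappa\le C_0n$ and $M\le C_0n^2$, where $C_0$ depends only on $D$ and $\theta$.*

*Proof* Put $l_i=-s_i\,\partial_iq(s)/2$, so that $|l_i|\le D$. Then

$$q(x)+\sum_il_i(x_i^2-1)-q(s)=(x-s)^TH(x-s),$$

where $H=A+\mathrm{diag}(l)$ and $\|H\|\le2D$. Let $p$ be a sign vector nearest to $x$, and put $u=p-s$ and $z=x-p$. Then $|z_i|\le|x_i^2-1|$, and $u^THu\ge\frac\theta2\|u\|^2$ by (5.2). Hence

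$$(x-s)^TH(x-s)\ge\tfrac\theta4\|u\|^2-\left(16D^2/\theta+2D\right)\|z\|^2 .$$

Give every constraint the constant $\gamma=32D^2/\theta+4D+\theta/2$. Give the constraints $\pm(x_i^2-1)\le0$ the multipliers $D+2\gamma R^2\pm l_i/2$. In (2.1), the $i$-th pair of constraints contributes at least $l_i(x_i^2-1)+\frac\gamma2(x_i^2-1)^2$. The left side of (2.1) is therefore at least

$$q(s)+\tfrac\theta4\left(\|u\|^2+\|z\|^2\right)\ge q(s)+\tfrac\theta8\|x-s\|^2 .$$

Here $\Lambda=8\gamma R^2$ and $\bar g_i\le R^2$, which give the bounds on $\kappa$ and $M$. Every multiplier is at least $2\gamma R^2$, so (3.1) holds with $\nu=1$. ∎

For the order of the relaxation we use a theorem of Grigoriev [12] and Schoenebeck [25].

**(GS)** There are $\Delta_0\ge1$ and $\alpha_0>0$ such that a random 3-CNF formula with $N$ variables $y_i\in\{\pm1\}$ and $\Delta_0N$ clauses has the following properties with probability tending to one. Every assignment violates at least a tenth of the clauses. There is also a linear functional on the polynomials of degree at most $\alpha_0N$ which maps $1$ to $1$, is non-negative on squares, and vanishes on the multiples of each $y_i^2-1$ and on the polynomial indicating violation of each clause.

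For the running time we use the randomized gap exponential time hypothesis [10,19], which is unproved. We state it with bounded occurrences, as the expander construction of [22] permits.

**(Gap-ETH)** There are $\Delta,\alpha,\beta>0$ with the following property. Among 3-CNF formulas with $N$ variables, each occurring at most $\Delta$ times, no randomized algorithm running in time $O(2^{\beta N})$ distinguishes, with probability $2/3$, the satisfiable formulas from those in which every assignment violates more than $\alpha N$ clauses.

**Theorem 5.1** (i) *There are $\alpha_1>0$ and problems satisfying the hypotheses of Theorem 3.1, with $\nu=1$ and arbitrarily large $\kappa$, such that $\mathrm{val}(D_k)<\mathrm{val}(P)$ for all $k\le\alpha_1\kappa$.*

(ii) *Assume* (Gap-ETH). *There is $\beta_1>0$ such that no randomized algorithm performs the task of Theorem 4.1 for all rational inputs, with probability $2/3$, in time $2^{\beta_1\bar\kappa}$ times a polynomial in the input length.*

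*Proof* If the literals of a clause have truth values $t_1,t_2,t_3\in\{0,1\}$, its violation indicator equals

$$1-\sum_it_i+\sum_{i<j}t_it_j+\min_{t_0\in\{0,1\}}t_0(2-t_1-t_2-t_3).$$

The minimum is attained at $t_0=t_1t_2t_3$. Introduce a variable $t_0$ for each clause, sum over the clauses and pass to $\pm1$ variables. This gives a quadratic $q_0$ in $n$ variables whose minimum over the new variables is the number of violated clauses. If occurrences are bounded, then $n=O(N)$ and the coefficient sums in Lemma 5.1 are bounded.

(i) In a random formula as in (GS), delete the clauses containing a variable that occurs more than $\Delta'$ times. The expected fraction deleted tends to zero as $\Delta'\to\infty$, uniformly in $N$. So, for a fixed $\Delta'$ and all large $N$, some formula has both properties in (GS) and loses at most a twentieth of its clauses. For what remains, $n\le2\Delta_0N$ and $\min q_0\ge\Delta_0N/20$ on $\{\pm1\}^n$.

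Let $s$ be a minimizer of $q_0$, let $\theta=1/100$, and put $q=q_0-\theta s^Tx$. Since $n-s^Tp=\frac12\|p-s\|^2$ for sign vectors $p$, condition (5.2) holds.

Substitute $t_0=t_1t_2t_3$ for the new variables, and apply the functional of (GS). For $6k\le\alpha_0N$ we obtain a functional $\mathcal E$ on the polynomials in $x$ of degree at most $2k$. It is non-negative on squares, vanishes on the multiples of each $x_i^2-1$, and satisfies $\mathcal E1=1$ and $\mathcal Eq_0=0$. Since $R^2\ge n$, it is non-negative on $Q_k$. Also $|\mathcal Ex_i|\le1$. Thus

$$\mathrm{val}(D_k)\le\mathcal Eq\le\theta n<\Delta_0N/20-\theta n\le\mathrm{val}(P).$$

By Lemma 5.1, after decreasing $\mu$ if necessary, we may take $\kappa=C_0n\le2C_0\Delta_0N$. This proves (i).

(ii) We may take $\alpha$ rational and $\Delta$ an integer. We have $n\le(1+\Delta)N$. Fix an integer $J\ge1$ and put $\theta=\alpha/(2(J+1)(1+\Delta))$. Draw $w$ uniformly from $\{-J-1,\dots,J+1\}^n$, and let $q_w=q_0+\theta w^Tx$.

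We estimate the probability of (5.2) by a shift, as in Ta-Shma's proof of the isolation lemma [28]. For $w'\in\{-J,\dots,J\}^n$, choose a minimizer $s$ of $q_{w'}$ on $\{\pm1\}^n$ and put $w=w'-s$. Then

$$q_w(p)-q_w(s)\ge\theta(n-s^Tp)=\tfrac\theta2\|p-s\|^2 .$$

In particular $w$ determines $s$, so the map $w'\mapsto w$ is injective. Hence $q_w$ satisfies (5.2) with probability at least

$$\Big(\frac{2J+1}{2J+3}\Big)^n\ge e^{-n/J}.$$

Suppose that an algorithm as in (ii) exists. Run it on (5.1), with $\varepsilon=1/2$ and the constants of Lemma 5.1, for $\lceil3e^{n/J}\rceil$ independent draws of $w$. Stop any run that exceeds the time bound. Round each output to a sign vector, and accept if one of the resulting assignments violates at most $\alpha N$ clauses.

A formula of the second kind in (Gap-ETH) is never accepted. For a satisfiable formula, a successful run returns a minimizer $s$ of $q_w$, and $q_0(s)\le2\theta(J+1)n\le\alpha N$. Such a formula is therefore accepted with probability at least $1-e^{-2}$.

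The total time is $e^{n/J}2^{\beta_1C_0n}\mathrm{poly}(n)$. Choose first $J$ large and then $\beta_1$ small, so that each exponential factor is at most $2^{\beta N/3}$. This contradicts (Gap-ETH). ∎

For $\nu=1$, the worst-case exact order thus lies between constant multiples of $\kappa$ and $\kappa^2$. We do not know the correct power.

Adding convex combinations of the constraints to (P) changes neither $Q_k$ nor $\Psi$. Such combinations may therefore be used to bound $\kappa$ and $\nu$ without being known to the solver. The last example uses this to exhibit problems with a classical duality gap and many non-convex constraints, for which $\kappa$ and $\nu$ stay bounded.

*Example 5.1* Let $n=2l$ and $s\in\{\pm1\}^n$, and split the indices into two sets $I_1,I_2$ of size $l$. Put $u_j=l^{-1/2}\sum_{i\in I_j}s_ix_i$ and consider

$$\begin{aligned}\min\quad&f(x)=(2u_1+2u_2-3)^2+5\left(\|x\|^2-u_1^2-u_2^2\right),\\ \text{s.t.}\quad&\pm(l\,x_i^2-1)\le0,\qquad i=1,\dots,n.\end{aligned}$$

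Define $w_j\ge0$ by $u_j^2+w_j^2=\sum_{i\in I_j}x_i^2$. Averaging the constraints over each $I_j$ gives a problem in four variables:

$$\min\left\{(2u_1+2u_2-3)^2+5\|w\|^2:\ \pm(u_j^2+w_j^2-1)\le0,\ j=1,2\right\}.$$

After elimination of $w$, its objective is strictly concave in each $u_j\in[-1,1]$. Comparing the four vertices shows that $u=(1,1)$, $w=0$ is its only solution, with value $1$. With multipliers $1$ and $3$ for the signs $+$ and $-$, the Lagrangian is stationary there, and its Hessian on the $w$-plane is $6I_2$. So Lemma 2.1(ii) applies with $R=3$.

The map $x\mapsto(u,w)$ preserves $\|x\|$, the distance to $x^*=s/\sqrt l$, and the norms of the gradients of the averaged constraints. The original problem therefore satisfies the hypotheses of Theorems 3.1 and 4.1, with $\kappa$ and $\nu$ independent of $n$.

On the other hand, let $\xi$ be a uniform sign, and put $u_1=(3+\xi\sqrt7)/4$, $u_2=(3-\xi\sqrt7)/4$ and $x_i=s_iu_j/\sqrt l$ for $i\in I_j$. Then $f(x)=0$ and every constraint has mean zero. So the classical dual value is at most $0$, while $\mathrm{val}(P)=1$. By Theorem 3.1, one fixed order of the relaxation closes this gap in every dimension.
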